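# Asynchronous Equitable Partitioning at a Sharp Geometric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pavone, Arsie, Frazzoli and Bullo proved that a synchronous gradient flow on the weights of a power diagram leads a team of agents to an equitable partition of a convex workspace. They gave no rate, and left asynchronous operation and nonconvex workspaces open. We study the policy in which an agent, from time to time, moves its own weight until its own workload equals a prescribed share. The workspace is a bounded connected Lipschitz domain of diameter $D$. The workload density is measurable and lies between two positive bounds of ratio $\kappa$. The generators are fixed and at least $\gamma$ apart. If each agent moves once per sweep, in any order and with any overlap in time, then from any initial weights the error is below $\varepsilon$ after $O\big(\kappa (D/\gamma)^2\log\frac{\kappa D}{\gamma\varepsilon}\big)$ sweeps. The constant depends only on the shape of the workspace. The same geometric rate holds in expectation for instantaneous moves triggered by independent Poisson clocks. For this policy, the worst-case rate is sharp up to a constant factor. The convergence results also hold for $C^{1,1}$ costs with separated gradients.

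## I. Introduction

A team of $m$ agents serving a workspace $A$ can share its work by giving each agent a subregion. If requests have density $\lambda$, the workload of a subregion $S$ is $\lambda_S=\int_S\lambda(x)\,dx$, and a partition is *equitable* when all workloads agree. A large team should be able to find such a partition without a leader and without acting in lockstep.

Pavone, Arsie, Frazzoli and Bullo [1] assigned to each agent a cell of a power diagram. Their main theorem states that a spatially-distributed gradient flow on the weights converges to an equitable diagram, provided that $A$ is convex and all initial cells have positive measure. All agents update continuously and simultaneously, using integrals of $\lambda$ over the faces of their cells. No rate of convergence is given. Asynchronous algorithms and nonconvex environments are the two theoretical problems listed at the end of [1].

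We analyze a different policy, in which an agent changes its weight until its own workload is correct and then stops. We obtain three results.

First, the policy converges at a geometric rate of order $\gamma^2/(\kappa D^2)$ per sweep (Theorem V.6). Here $\gamma$ is the separation of the generators, $D$ is the diameter of $A$, and $\kappa<\infty$ is the ratio of the upper and lower bounds on $\lambda$. The number of agents does not otherwise enter. Within a sweep, the order, speeds and overlap of the moves may be chosen by an adversary. Sweeps may also be replaced by Poisson clocks, if moves are instantaneous.

Second, this holds on every bounded connected Lipschitz domain, for merely measurable densities, and for all $C^{1,1}$ costs with separated gradients. If the density has no positive lower bound, sweeps still converge, at a sublinear rate (Theorem VI.1).

Third, the dependence of the geometric rate on $\kappa$ and $D/\gamma$ cannot be improved for this policy (Theorem V.9).

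The policy needs one piece of information that the law of [1] does not: each agent must know its share of the total workload. For equal shares, this number can be obtained once by averaging the initial workloads.

The results also apply to numerical optimal transport, where the policy is exact coordinate minimization of the semi-discrete dual problem. For evenly spread generators it needs $O(\kappa\, m^{1+2/d}\log(\kappa m/\varepsilon))$ single-weight updates in dimension $d$. The classical bound for coordinate methods is of order $m^3/\varepsilon$.

Section II collects background and Section III states the problem. Section IV reviews existing policies. Section V contains the main theorem and its sharpness. Section VI treats vanishing densities, and Section VII concludes.

## II. Background

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $|S|$ for Lebesgue measure, and $B(x,s)$ for a closed ball. Let $I_m=\{1,\dots,m\}$ with $m\ge2$. For $W=(w_1,\dots,w_m)$, let $\operatorname{osc}W=\max_iw_i-\min_iw_i$. The $i$-th coordinate vector is $\mathbf 1_i$.

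The workspace $A\subset\mathbb R^d$, $d\ge2$, is the closure of a bounded connected open set with Lipschitz boundary. Convex bodies and polygons with holes are examples. Its diameter is $D$, and it contains the origin. The letters $C$ and $c$ denote positive constants that depend only on $A$ up to similarity, and may change from line to line.

### B. Inequalities on Lipschitz Domains

Suppose $D=1$. For a Lipschitz function $f$ on $A$, put
$$\mathrm{TV}(f)=\int_A\|\nabla f\|+\int_{\partial A}|f| .$$
This is the total variation in $\mathbb R^d$ of $f$ extended by zero, and so $\int_A|f|\le\mathrm{TV}(f)$. We use the standard trace, Poincaré and interior density estimates (see, e.g., [18]):
$$\mathrm{TV}(f)\le C\int_A\big(|f|+\|\nabla f\|\big),\tag{1}$$
$$\int_A|f|\le C\int_A\|\nabla f\|\quad\text{if $0$ is a median of $f$},\tag{2}$$
$$|A\cap B(x,s)|\ge c\,|B(x,s)|\quad\text{for }x\in A,\ 0<s\le1.\tag{3}$$

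### C. Power Diagrams and Weighted Partitions

Agent $i$ has a cost function $\psi_i\in C^1(\mathbb R^d)$. We assume that, for some $\gamma>0$ and all $i\ne j$,
$$\|\nabla\psi_i\|\le D,\qquad \nabla\psi_i\text{ is 1-Lipschitz},\qquad \|\nabla\psi_i-\nabla\psi_j\|\ge\gamma\ \text{ on }A.\tag{4}$$
Given weights $W$, define the *score*, the *envelope* and the *gap* by
$$\ell_i(x,W)=w_i-\psi_i(x),\qquad \varphi_W(x)=\max_i\ell_i(x,W),\qquad e_i(x,W)=\varphi_W(x)-\ell_i(x,W).$$
The cell of agent $i$ is $V_i(W)=\{x\in A: e_i(x,W)=0\}$, and we say that $i$ *owns* its points. By (4), for each $W$ two scores coincide only on a null subset of $A$.

The power diagram of distinct generators $g_1,\dots,g_m\in A$ corresponds to $\psi_i(x)=\frac12\|x-g_i\|^2-\frac12\|x\|^2$. Then (4) holds with $\gamma=\min_{i\ne j}\|g_i-g_j\|$. Each cell is the intersection of $A$ with a convex polyhedron. It is convex when $A$ is convex, and may be disconnected otherwise.

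More generally, take any costs that are $C^{1,1}$ near $A$ and have pairwise distinct gradients at each point of $A$. They satisfy (4) after a cutoff away from $A$ and a common rescaling.

## III. Problem Formulation

Let $\lambda$ be a measurable probability density on $A$ with $0\le\lambda_{\min}\le\lambda\le\lambda_{\max}<\infty$. When $\lambda_{\min}>0$, put $\kappa=\lambda_{\max}/\lambda_{\min}$. Agent $i$ knows a share $\beta_i>0$, where $\sum_i\beta_i=1$. The goal is $\lambda_{V_i}=\beta_i$ for all $i$. Equitable partitions are the case $\beta_i=1/m$.

The policy has a single operation.

> **Move of agent $i$.** If $\lambda_{V_i}<\beta_i$, raise $w_i$. If $\lambda_{V_i}>\beta_i$, lower $w_i$. Do so continuously, at any speed bounded away from zero, and stop at the first instant when $\lambda_{V_i}=\beta_i$.

An agent uses only the workload of its own cell, so the policy is spatially distributed in the sense of [1]. It needs no knowledge of $A$, $\gamma$ or $\kappa$. Cells may become empty, in which case the agent observes workload zero.

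We consider two schedules.

- **Sweeps.** Time is divided into intervals, in each of which every agent starts and completes one move. Starting times and speeds are arbitrary and may differ between sweeps. Any number of agents may be moving at once.
- **Poisson clocks.** Each agent has an independent Poisson clock of rate one, and makes an instantaneous move when it rings.

The problem is to determine how fast the partition approaches one with the prescribed workloads.

## IV. Existing Policies

Distributed laws for equitable or area-constrained partitions appear in [1]–[5], with asymptotic convergence guarantees. Stochastic gradient methods that sample $\lambda$ have sublinear rates; see [13].

The closest relative of our policy is the coordinate method of Oliker and Prussner [7], developed for transport problems in [8], [9]. It fixes one weight and moves the others one at a time, always in the same direction. The known bound on its number of updates is of order $m^3/\varepsilon$ [10], [11].

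Logarithmic dependence on $1/\varepsilon$ is known for centralized methods. The damped Newton method of Kitagawa, Mérigot and Thibert [11] converges geometrically for Hölder densities satisfying a Poincaré inequality, and for costs satisfying Loeper's condition. Its guaranteed rate deteriorates with $m$. Agarwal, Raghvendra, Shirzadian and Yao [12] obtain running time $m^{O(d)}\log(1/\varepsilon)$ through cost scaling and discrete transport solvers. Each iteration of either method solves a problem involving the whole team.

We know of no earlier global geometric rate, with explicit dependence on the data, for a policy of the kind described in Section III. A direct appeal to coordinate descent theory would need a curvature bound for each coordinate, and that curvature is large whenever the cell is long and thin. We instead estimate all the cells together.

## V. Convergence of the Asynchronous Policy

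In the proofs of Sections V-A to V-E and VI, we rescale so that $D=1$. We also absorb constants into the weights so that $\psi_i(0)=0$. Then $\gamma\le2$ and $|\psi_i|\le1$ on $A$. Hence
$$V_i(W)\ne\emptyset\ \Longrightarrow\ w_i\ge\max_jw_j-2,\qquad\quad e_i(\cdot,W)\le\operatorname{osc}W+2\ \text{ on }A.\tag{5}$$

### A. The Objective Function

As in [6], consider
$$J(W)=\int_A\varphi_W\,\lambda-\sum_i\beta_iw_i .$$
This function is convex and continuously differentiable, with $\partial J/\partial w_i=\lambda_{V_i}-\beta_i$ [11, Theorem 1.1]. It is unchanged when a constant is added to all weights, and $J(W)\ge(\min_i\beta_i)\operatorname{osc}W-1$. So it has a minimizer $W^*$, whose cells have the prescribed workloads.

Write $\varphi_*=\varphi_{W^*}$, and let $j(x)$ be the owner of $x$ under $W^*$. Since $\lambda_{V_i(W^*)}=\beta_i$,
$$E(W):=J(W)-J(W^*)=\int_Ae_{j(x)}(x,W)\,\lambda(x)\,dx .\tag{6}$$
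We measure the error of a partition by
$$\operatorname{err}(W)=\sum_i\lambda_{V_i(W)\triangle V_i(W^*)}\ \ge\ \sum_i\big|\lambda_{V_i(W)}-\beta_i\big| .$$

**Lemma V.1.** *Under the policy, $\max_i(w_i-w_i^*)$ does not increase and $\min_i(w_i-w_i^*)$ does not decrease. In particular, every move ends.*

*Proof.* If $i$ attains the maximum, then $V_i(W)\supset V_i(W^*)$, so $\lambda_{V_i}\ge\beta_i$. Between consecutive instants at which moves start or end, every rising agent has $\lambda_{V_i}<\beta_i$. The maximum is therefore attained among agents whose weights do not increase. The minimum is treated in the same way. ∎

### B. Counting Near Ties

For $h\ge0$, let
$$N_W(x,h)=\#\{i: e_i(x,W)\le h\}-1$$
be the number of rivals whose score is within $h$ of the owner's. Call $Z:A\to[0,20]$ *admissible* if it is 20-Lipschitz, and set $\theta_0=\gamma^2/1120$.

The next estimate is uniform in the weights, so it holds however thin the cells are. Its proof separates enlarged cells by a displacement in the spirit of Minty [19]. A related packing argument for power cells appears in [17, Theorem 3].

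**Lemma V.2.** *For every $W\in\mathbb R^m$, every admissible $Z$ and $0<\theta\le\theta_0$,*
$$\int_AZ(x)\,N_W\big(x,\theta Z(x)\big)\,dx\le C\,\frac{\theta}{\gamma^2}\,\mathrm{TV}(Z^2).$$

*Proof.* First fix $h>0$ such that $s:=7h/\gamma^2\le1/4$. Partition $\mathbb R^d\setminus A$ into Borel sets $O_i$ on which $e_i(\cdot,W)=0$. Put
$$U_i=O_i\cup\{x\in A:e_i(x,W)\le h\},\qquad T_i(x)=x-s\nabla\psi_i(x).$$

We claim that the sets $T_i(U_i)$ are disjoint. Suppose $T_i(x)=T_j(y)$ with $i\ne j$, $x\in U_i$ and $y\in U_j$. Let $z=y-x$ and $p=\nabla\psi_j(x)-\nabla\psi_i(x)$. By (4), $\|z-sp\|\le s\|z\|$. Therefore
$$e_i(x,W)+e_j(y,W)\ge(\psi_j-\psi_i)(y)-(\psi_j-\psi_i)(x)\ge p\cdot z-\|z\|^2\ge\frac{\|z\|^2}{2s}.$$
If $x,y\notin A$, the left side is zero, so $x=y\in O_i\cap O_j$, which is impossible. Otherwise we may assume $x\in A$. Then $\|z\|\ge\frac45s\gamma$, so the left side is at least $\frac8{25}s\gamma^2>2h$. This is also impossible, and the claim follows.

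Let $b\ge0$ be Lipschitz on $A$ and zero outside. Let $f(x)$ be the average of $b$ over $B(x,s)$, and let $\bar f(y)=\sup_{B(y,s)}f$. Each $T_i$ moves points by at most $s$, and its inverse is $(1-s)^{-1}$-Lipschitz. By the claim,
$$\int_{\mathbb R^d}f+\int_Af\,N_W(\cdot,h)=\sum_i\int_{U_i}f\le(1-s)^{-d}\int_{\mathbb R^d}\bar f .$$
On $B(y,s)$, the gradient of $f$ is bounded by the total variation of $b$ in $B(y,2s)$ divided by $|B(0,s)|$. Integrating over $y$ gives $\int(\bar f-f)\le2^ds\,\mathrm{TV}(b)$. Also $\int f=\int b\le\mathrm{TV}(b)$. Hence
$$\int_Af\,N_W(\cdot,h)\le Cs\,\mathrm{TV}(b).\tag{7}$$

Now let $a\le20$ range over the integer powers of 2. Put
$$A_a=\{a\le Z<2a\},\qquad b_a=\min\Big\{\big(Z^2-\tfrac{a^2}{16}\big)_+,\ \tfrac{3a^2}{16}\Big\},\qquad h=2\theta a .$$
Then $s=14\theta a/\gamma^2\le a/80\le1/4$. For $x\in A_a$ we have $Z\ge a/2$ on $A\cap B(x,s)$. By (3), the average of $b_a$ over $B(x,s)$ is thus at least $ca^2$. Applying (7),
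$$\int_{A_a}Z\,N_W(\cdot,\theta Z)\le2a\int_{A_a}N_W(\cdot,h)\le C\,\frac{s}{a}\,\mathrm{TV}(b_a)\le C\frac{\theta}{\gamma^2}\mathrm{TV}(b_a).$$
The $b_a$ are truncations of $Z^2$ to the non-overlapping intervals $[a^2/16,a^2/4]$, so $\sum_a\mathrm{TV}(b_a)\le\mathrm{TV}(Z^2)$. Summing over $a$ completes the proof. ∎

**Corollary V.3.** $\operatorname{err}(W)\le C\gamma^{-1}\sqrt{\lambda_{\max}E(W)}$.

*Proof.* Suppose the owner of $x$ under $W$ is not $j(x)$. Then either $e_{j(x)}(x,W)>h$ or $N_W(x,h)\ge1$. By (6) and Lemma V.2 with $Z\equiv1$,
$$\operatorname{err}(W)\le 2E(W)/h+C\lambda_{\max}h/\gamma^2\qquad(0<h\le\theta_0).$$
For $h>\theta_0$ the same bound holds after enlarging $C$, because $\operatorname{err}\le2$ and $\lambda_{\max}|A|\ge1$. Optimize over $h$. ∎

### C. An Estimate for the Envelope

Known strong convexity estimates for $J$ control a variance of the difference of two potentials; see [11], [14]–[16]. We also study the second variation along a segment of weights. However, Lemma V.2 calls for a stronger quantity, the total variation of a square.

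**Lemma V.4.** *For every $W\in\mathbb R^m$ there are a number $\tau$ and an 8-Lipschitz function $Z:A\to[0,8]$ such that*
$$|\varphi_W-\varphi_*-\tau|\le Z\ \text{ on }A,\qquad \mathrm{TV}(Z^2)\le C\int_Ae_{j(x)}(x,W)\,dx .$$

*Proof.* By (4), the function
$$\Phi(x,t)=\varphi_{W^*+t(W-W^*)}(x)+\tfrac12\|x\|^2$$
is convex on $\mathbb R^{d+1}$. Write $\Phi_t=\Phi(\cdot,t)$, and define
$$F=2(\Phi_{1/2}-\Phi_0)-\tau_1,\qquad Q=\Phi_1-2\Phi_{1/2}+\Phi_0-\tau_2 .$$
The constants are chosen so that $F$ has median zero on $A$ and $\min_AQ=0$. By convexity $\tau_2\ge0$. Both functions are 4-Lipschitz and vanish somewhere on $A$, so they are bounded by 4 there. Their sum is $\varphi_W-\varphi_*-\tau$, with $\tau=\tau_1+\tau_2$. We take $Z=(2F^2+2Q^2)^{1/2}$. It remains to bound $\mathrm{TV}(F^2)$ and $\mathrm{TV}(Q^2)$.

For almost every $x\in A$,
$$e(x):=e_{j(x)}(x,W)=\Phi(x,1)-\Phi(x,0)-\partial_t\Phi(x,0).$$
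Convexity in $t$ gives
$$0\le Q\le e,\qquad \partial_t\Phi(x,\tfrac12)-\partial_t\Phi(x,0)\le2e(x).\tag{8}$$
By (1) and the bounds on $Q$ and $\nabla Q$, we get $\mathrm{TV}(Q^2)\le C\int_AQ\le C\int_Ae$.

Applying (2) to $F|F|$, and then (1), gives
$$\mathrm{TV}(F^2)\le C\int_A|F|\,\|\nabla F\|.\tag{9}$$
Let $\tilde\Phi$ be a mollification of $\Phi$ at a scale less than one. It is smooth and convex, so
$$\|\nabla_x\partial_t\tilde\Phi\|^2\le\partial_t^2\tilde\Phi\;\Delta_x\tilde\Phi .$$
Since $\|\nabla_x\tilde\Phi\|\le3$ on $A$, integration by parts gives $\int_AF^2\Delta_x\tilde\Phi\le3\,\mathrm{TV}(F^2)$ for every $t$. The Cauchy–Schwarz inequality on $A\times[0,\frac12]$ now yields
$$\int_A|F|\,\|\nabla\tilde\Phi_{1/2}-\nabla\tilde\Phi_0\|\le\Big(\tfrac32\mathrm{TV}(F^2)\Big)^{1/2}\Big(\int_A\big[\partial_t\tilde\Phi(x,\tfrac12)-\partial_t\tilde\Phi(x,0)\big]dx\Big)^{1/2}.$$
For almost every $x\in A$, the owner is unique at $t=0$ and at $t=\frac12$, so $\Phi$ is $C^1$ near $(x,0)$ and $(x,\frac12)$. We may therefore remove the mollification by bounded convergence. With (8) and (9), this gives
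$$\mathrm{TV}(F^2)\le C\,\mathrm{TV}(F^2)^{1/2}\Big(\int_Ae\Big)^{1/2}.$$
Since $\mathrm{TV}(F^2)$ is finite, the lemma follows. ∎

### D. The Effect of One Sweep

At the instant it stops, each agent holds a cell with the correct workload. These cells belong to different diagrams, so they may overlap and leave holes. We bound the remaining error in terms of these overlaps and holes. We then show that each of them either lowers $J$ or comes from a near tie.

**Lemma V.5.** *Let a sweep lead from $W^0$ to $W^1$, and write $E_0=E(W^0)$, $E_1=E(W^1)$. Then $E_1\le\min\{E_0,10\}$. Moreover, there is an admissible $Z$ with $\lambda_{\min}\mathrm{TV}(Z^2)\le CE_0$ such that, for $0<\theta\le\theta_0$,*
$$E_1\le\frac{E_0-E_1}{\theta}+C\lambda_{\max}\frac{\theta}{\gamma^2}\,\mathrm{TV}(Z^2).\tag{10}$$
*Inequality (10) also holds with $Z\equiv20$.*

*Proof.* Let $t_i$ be the time at which agent $i$ stops. Each $w_i(t)$ is monotone during the sweep and equals $w_i^1$ for $t\ge t_i$, and $\lambda_{V_i(W(t_i))}=\beta_i$. Let $W^-$ and $W^+$ be the componentwise minimum and maximum of $W^0$ and $W^1$. A superscript $0,1,-,+$ on $\ell_i$, $e_i$ or $\varphi$ refers to the corresponding weights.

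*Step 1: the final weights have bounded oscillation.* Let $k$ be an agent that stops first, and let $M=\max_jw_j(t_k)$. By (5), $w_k^1\ge M-2$, and then $w_i^1\ge M-4$ for every $i$.

Suppose $\max_iw_i^1>M+4$. Every $i$ with a nonempty final cell has $w_i^1>M+2$, and in particular $i\ne k$. By monotonicity, $w_j(t_i)\le\max\{M,w_j^1\}$ for all $j$. It follows that $V_i(W^1)\subset V_i(W(t_i))$. The final cells then have total workload at most $1-\beta_k$, a contradiction.

So $\operatorname{osc}W^1\le8$. By (5) and (6), $e_i^1\le10$ on $A$ for all $i$, and $E_1\le10$.

*Step 2: the decrease of $J$.* For $x\in A$, put
$$R(x)=\{i:x\in V_i(W(t_i))\},\qquad n(x)=\#R(x),$$
$$\pi(x)=\varphi^0(x)-\varphi^1(x)+\sum_{i\in R(x)}(w_i^1-w_i^0).$$
Then $\int_A\pi\lambda=E_0-E_1$. Fix a point $x$ at which no two scores coincide under any of $W^1,W(t_1),\dots,W(t_m)$. Almost every $x$ qualifies. We claim that, for all $h>0$,
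$$\pi\ge0,\qquad|n-1|\le\frac{\pi}{h}+N_{W^-}(x,h)+N_{W^+}(x,h).\tag{11}$$

Suppose first that $n\ge1$. List $R(x)$ as $i_1,\dots,i_n$ in order of stopping time. For $p\ge2$, agent $i_p$ is below $i_{p-1}$ in score when $i_{p-1}$ stops, and above it later. So $i_p$ is rising, and $\ell^1_{i_1}<\dots<\ell^1_{i_n}$. Each of these scores is the envelope at some time in the sweep, hence is at least $\varphi^-$.

The final owner $k$ of $x$ is $i_n$. Otherwise $\ell_k^1>\ell_{i_n}^1$, so $k\notin R(x)$ and $k$ stops after $i_n$. At time $t_k$, monotonicity bounds the score of each agent $j$ by $\max\{\ell_{i_n}^1,\ell_j^1\}\le\ell_k^1$. This puts $k$ in $R(x)$, a contradiction.

Thus $\varphi^1=\ell_{i_n}^1$, and
$$\pi=(\varphi^0-\ell_{i_1}^0)+\sum_{p=2}^n(\ell_{i_{p-1}}^1-\ell_{i_p}^0)\ \ge\ \sum_{p=1}^ne_{i_p}^- .$$
For $p\ge2$ we used $\ell_{i_p}^0=\ell_{i_p}^-$. The same identity handles $p=1$ if $i_1$ is rising. If it is not, then $\ell_{i_1}^-=\ell_{i_1}^1\ge\varphi^-$, so $e_{i_1}^-=0$. At most $\pi/h$ of the gaps $e^-_{i_p}$ exceed $h$, and at most $N_{W^-}(x,h)+1$ of them do not. This proves (11) when $n\ge1$.

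Suppose next that $n=0$, and let $k$ be the final owner. At time $t_k$ some $j\ne k$ has score above $\ell_k^1=\varphi^1$. This agent must be falling, so $\ell_j^0>\varphi^1$. Therefore $\varphi^+=\varphi^0>\varphi^1$ and $\pi=\varphi^+-\varphi^1>0$. Both $e_j^+$ and $e_k^+$ are at most $\pi$. So either $\pi>h$ or $N_{W^+}(x,h)\ge1$. This completes the proof of (11), which gives $E_1\le E_0$.

*Step 3: the remaining error.* Apply Lemma V.4 to $W^-$, obtaining $\tau$ and a function $Z_-$. Add $\tau$ to all entries of $W^*$, so that $|\varphi^--\varphi_*|\le Z_-$. Put
$$H=\min\{\varphi^0,\varphi^1\}-\varphi^-\ge0 .$$
This function is 2-Lipschitz, and for every $i$,
$$H+e_i^-=\min\{\varphi^0,\varphi^1\}-\min\{\ell_i^0,\ell_i^1\}\le e_i^0+e_i^1 .$$
Taking $i$ to be the owner under $W^0$ gives $H\le10$. Taking $i=j(x)$ and using (6) gives
$$\lambda_{\min}\int_A\big(H+e^-_{j(x)}\big)\le E_0+E_1\le2E_0 .$$
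By (1), $\mathrm{TV}(H^2)\le C\int_AH$. So $Z=(2Z_-^2+2H^2)^{1/2}$ is admissible, $Z\ge Z_-+H$, and $\lambda_{\min}\mathrm{TV}(Z^2)\le CE_0$.

Since $w_i^1-w_i^*\ge\ell_i^1-\varphi_*$ and $\lambda_{V_i(W(t_i))}=\beta_i$,
$$E_1\le\int_A\Big[\varphi^1-\varphi_*-\sum_{i\in R(x)}(\ell_i^1-\varphi_*)\Big]\lambda .$$
If $n\ge1$, the bracket equals $\sum_{p<n}(\varphi_*-\ell^1_{i_p})$, which is at most $(n-1)(\varphi_*-\varphi^-)$. If $n=0$, it equals $\varphi^--\varphi_*+H$. Hence
$$E_1\le\int_AZ\,|n-1|\,\lambda .$$
Where $Z(x)>0$, apply (11) with $h=\theta Z(x)$. Then apply Lemma V.2 to $W^-$ and to $W^+$. This gives (10). The last display remains true when $Z$ is replaced by 20, and so does (10). ∎

### E. The Convergence Theorem

**Theorem V.6.** *Let $A$ be the closure of a bounded connected Lipschitz domain of diameter $D$. Let $\lambda$ be a measurable probability density with $0<\lambda_{\min}\le\lambda\le\lambda_{\max}=\kappa\lambda_{\min}$, and let the costs satisfy (4). There are $C,c>0$, depending only on $A$ up to similarity, such that the following holds with*
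$$\rho=\frac{c\,\gamma^2}{\kappa D^2}.$$

*(i) From any initial weights, and after any $k\ge1$ sweeps,*
$$\operatorname{err}(W^k)\le C\sqrt\kappa\,\frac D\gamma\,e^{-\rho k}.$$

*(ii) Under Poisson clocks, from any initial weights with no empty cell,*
$$\mathbb E\big[\operatorname{err}(W(t))\big]\le C\sqrt\kappa\,\frac D\gamma\,e^{-\rho t}.$$
*From other initial weights the same holds with an extra factor depending on $W(0)$.*

*In both cases the weights converge (almost surely in (ii)) to a vector whose cells have the prescribed workloads.*

*Proof.* Take $\theta=c\gamma^2/\kappa$, with $c$ small enough that $\theta\le\theta_0/2$ and the estimates below hold.

(i) For small $c$, the last term of (10) is at most $E_0/2$. Then $(1+\theta)E_1\le(1+\theta/2)E_0$, so every sweep multiplies $E$ by at most $1-\theta/4$. After the first sweep $E\le10$. The bound follows from Corollary V.3 and $\lambda_{\max}\le\kappa/|A|$.

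(ii) An instantaneous move of agent $i$ lowers $J$ by
$$\delta_i(W)=J(W)-\min_{r\in\mathbb R} J(W+r\mathbf 1_i).$$
As in the usual analysis of random coordinate descent [20], it suffices to bound $\sum_i\delta_i(W)$ from below. Apply Lemma V.4 to $W$, and shift $W^*$ so that $F=\varphi_W-\varphi_*$ satisfies $|F|\le Z$. Put $u_i=w_i-w_i^*$, so that $u_i\ge F-e_i$ on $A$. Testing $r=-\theta u_i$ gives
$$\sum_i\delta_i(W)\ge\int_A\sum_i\big(\varphi_W-\varphi_{W-\theta u_i\mathbf 1_i}\big)\lambda-\theta\sum_i\beta_iu_i .$$

At a point owned by $i$, the $i$-th term of the integrand is
$$\min\Big\{\theta u_i,\ \min_{j\ne i}e_j\Big\}\ge\theta F-\theta Z\,N_W(\cdot,\theta Z).$$
For $j\ne i$, the $j$-th term is
$$-(-\theta u_j-e_j)_+\ge-(\theta Z-e_j/2)_+ .$$
The sum of all terms is therefore at least $\theta F-2\theta Z\,N_W(\cdot,2\theta Z)$. Since $\int_AF\lambda-\sum_i\beta_iu_i=E(W)$, Lemmas V.2 and V.4 give
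$$\sum_i\delta_i(W)\ge\theta E(W)-C\kappa\frac{\theta^2}{\gamma^2}E(W)\ge\frac\theta2E(W).$$

The derivative of $\mathbb E[E(W(t))]$ is $-\mathbb E[\sum_i\delta_i(W(t))]$, so $\mathbb E[E(W(t))]\le e^{-\theta t/2}E(W(0))$. If no initial cell is empty, then $E(W(0))\le4$ by (5) and (6). Corollary V.3 and Jensen's inequality give the bound.

It remains to prove that the weights converge. In both cases $E$ decreases to zero, almost surely in (ii). The weights are bounded by Lemma V.1, so they have a limit point $\bar W$ with $E(\bar W)=0$. By (6), $e_{j(x)}(x,\bar W)=0$ almost everywhere. By Lemma V.4, $\varphi_{\bar W}-\varphi_*$ is then a constant $\tau$ on $A$. Thus $\bar w_i=w_i^*+\tau$ for every $i$. Both monotone quantities in Lemma V.1 tend to $\tau$, so $W\to\bar W$. ∎

**Remark V.7.** For a convex workspace, power costs and equal shares, the limit is the convex equitable partition reached by the flow of [1].

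**Remark V.8.** Under the hypotheses of the theorem, instantaneous moves converge in *any* order in which every agent appears infinitely often. We prove no rate in that generality.

To see the convergence, let $P_i$ be the move of agent $i$. Since $A$ is connected and $\lambda>0$, the balancing weight is unique. So $P_i$ preserves the componentwise order and commutes with adding constants, and is therefore nonexpansive in the maximum norm. Let $\bar W$ be a limit point, so that $J$ decreases to $J(\bar W)$. Suppose some agent is unbalanced at $\bar W$. An iterate within $\eta$ of $\bar W$ stays that close until such an agent $i$ moves, and then lies within $\eta$ of $P_i\bar W$. Since $J(P_i\bar W)<J(\bar W)$, this is impossible for small $\eta$. Hence $E(\bar W)=0$, and convergence follows as above.

### F. On the Sharpness of the Rate

**Theorem V.9.** *Let $\kappa\ge1$ and $m=3q$ with $q\ge2$. On $A=[0,1]^d$ there is an instance with power costs, equal shares, $\gamma=1/m$, density ratio $\kappa$ and no empty initial cell, together with a number $\eta>0$, such that:*

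*(i) if in every sweep the odd agents move before the even ones, then $\operatorname{err}(W^k)\ge\eta\,e^{-54k/(\kappa m^2)}$ for all $k\ge1$;*

*(ii) under Poisson clocks, $\mathbb E[\operatorname{err}(W(t))]\ge\eta\,e^{-18t/(\kappa m^2)}$ for all $t\ge0$.*

*Proof.* Let $g_i=\big(\frac{i-1/2}{m},\frac12,\dots,\frac12\big)$. For $0\le j\le m$, put $a_j=1$ if $q\le j\le2q$, and $a_j=\kappa$ otherwise. Up to normalization, let $\lambda=a_j$ where $|x_1-j/m|\le1/(4m)$. On the rest of the slab $(i-1)/m\le x_1\le i/m$, let $\lambda=\kappa+1-(a_{i-1}+a_i)/2$. All slabs have the same workload, so $W^*=0$.

If $\max_i|w_i|\le1/(8m^2)$, the face between cells $i$ and $i+1$ lies at $x_1=i/m+m(w_i-w_{i+1})$, and
$$\lambda_{V_i}-\frac1m=\frac{2m}{\kappa+1}\big[a_{i-1}(w_i-w_{i-1})+a_i(w_i-w_{i+1})\big].\tag{12}$$
Terms containing $w_0$ or $w_{m+1}$ are omitted. A move replaces $w_i$ by $(\Pi W)_i$, where $\Pi$ is the transition matrix of the random walk on the path with conductances $a_1,\dots,a_{m-1}$. The bound on the weights is therefore preserved.

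Let $\xi$ be the second largest eigenvalue of $\Pi$. Take the test vector equal to $-1$ for $i\le q$, equal to $1$ for $i>2q$, and linear in between. With respect to the weighted degrees, it has mean zero and squared norm at least $2\kappa q$. Its Dirichlet energy is $4/(q+1)$. Hence
$$0<1-\xi\le\frac{2}{\kappa q(q+1)}\le\min\Big\{\frac13,\frac{18}{\kappa m^2}\Big\}.$$

Start from a small eigenvector for $\xi$; its entries take both signs. The first sweep multiplies the odd entries by $\xi$ and the even entries by $\xi^2$. Each later sweep multiplies the whole vector by $\xi^2\ge e^{-3(1-\xi)}$. Under Poisson clocks, $\mathbb E[W(t)]=e^{-(1-\xi)t}W(0)$. The imbalance (12) is linear in $W$ and vanishes only on constant vectors, which gives both bounds. ∎

**Remark V.10.** Replace each generator by a layer of $m^{d-1}$ lattice generators that move in unison. The sweeps then evolve exactly as above, so the rate in Theorem V.6(i) is also sharp for generators on a cubic grid. These lower bounds concern the policy of Section III. Policies with memory or messages may be faster.

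## VI. Densities That May Vanish

Without a lower bound on $\lambda$, its support may be disconnected and the balancing weights need not be unique. The policy needs no modification.

**Theorem VI.1.** *Let $A$ and the costs be as in Theorem V.6. Let $\lambda$ be any measurable probability density with $\lambda\le K/|A|$. From any initial weights, and after any $k\ge1$ sweeps,*
$$\operatorname{err}(W^k)\le\frac{CK}{\sqrt k}\Big(\frac D\gamma\Big)^2 .$$

*Proof.* Lemmas V.1, V.2, V.4, V.5 and Corollary V.3 allow $\lambda_{\min}=0$. Write $E_k=E(W^k)\le10$; we may assume $E_k>0$. Apply (10) with $Z\equiv20$ and $\theta=2\alpha E_k$, where $\alpha=c\gamma^2/K$. Since $K\ge1$, for small $c$ we have $\theta\le\theta_0$ and $\alpha\le1/5$, and the last term of (10) is at most $E_k/2$. Therefore
$$E_{k-1}-E_k\ge\alpha E_k^2 .$$
Let $k\ge2$. If $E_k\ge E_{k-1}/2$, this gives $1/E_k-1/E_{k-1}\ge\alpha/2$. Otherwise the same difference is at least $1/E_{k-1}\ge1/10\ge\alpha/2$. Also $1/E_1\ge\alpha/2$. So $E_k\le2/(\alpha k)$, and Corollary V.3 applies. ∎

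## VII. Application and Conclusion

### A. Application

In dynamic vehicle routing, the application considered in [1], each vehicle serves the cell of a virtual generator. Suppose the generators are evenly spread, in the sense that $\gamma\ge c_0Dm^{-1/d}$ for a fixed $c_0>0$. Under the hypotheses of Theorem V.6, every workload is within a factor $1\pm\varepsilon$ of $1/m$ after
$$O\big(\kappa\,m^{2/d}\log(\kappa m/\varepsilon)\big)$$
sweeps. Each vehicle adjusts its weight once per sweep, at a time of its choosing, and monitors only the demand rate in its own region.

### B. Conclusion

For densities bounded above and away from zero on a connected Lipschitz workspace, balancing one's own workload gives a geometric rate of order $\gamma^2/(\kappa D^2)$. This order is exact in the worst case, both for sweeps and for Poisson clocks. Three questions remain open:

1. Does the same rate hold for adversarial schedules in which some agents move many times per sweep?
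2. What happens when workloads are measured with noise or delay?
3. Can one treat geodesic costs, which are natural in nonconvex workspaces but need not satisfy (4)?
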